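# How many pair copulas does a sparse Gaussian DAG need? Sharp rates under weak dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Gaussian directed acyclic graphs (DAGs) are used to select sparse regular vine copulas, but it has not been known how much sparsity survives the conversion. We first construct DAGs on $d$ nodes, with at most two parents per node, for which every exact vine representation has $d^{2-o(1)}$ non-independence pair copulas when the coefficients are generic. We then determine the cost of approximation for DAGs with at most $k\ge2$ parents, unit noise variances and coefficients bounded by $\theta\le1/(20k)$. With $sd$ pair copulas, for $s$ up to a fixed power of $d$, the best worst-case divergence $\mathrm{KL}(Q\|P)$ of a vine $Q$ from the DAG distribution $P$ is $ds^{-\gamma}$ up to powers of $\log s$, where $\gamma=2\log(1/\theta)/\log k-1$. A Gaussian C-vine attains this rate. The lower bound covers all vine structures, margins and pair copulas, including non-simplified ones. For multivariate normal vines it follows that vanishing total variation error requires exactly $d^{1+1/\gamma+o(1)}$ pair copulas in the worst case. This exponent can be arbitrarily close to two.

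## 1 Introduction

High dimensional dependence models are manageable only if they are parsimonious. A Gaussian DAG in which each node has at most $k$ parents, called a $k$-DAG, has at most $kd$ dependence parameters. A regular vine (R-vine) allows non-Gaussian dependence but has $d(d-1)/2$ pair copulas, see Bedford and Cooke (2002) and Aas et al. (2009). Most of these are therefore set to independence, by truncation (Brechmann et al., 2012) or by thresholding (Nagler et al., 2019).

Müller and Czado (2016) proposed to let a vine inherit its sparsity from a fitted $k$-DAG. They give sufficient conditions and necessary conditions for a $k$-truncated representation. Since such a representation rarely exists, they use a heuristic which places independence copulas in any tree, wherever d-separation permits. Later exact results concern special graphs. Kovács and Szántai (2016) compare truncated vines with cherry trees, while Zhu and Kurowicka (2022) and Tran et al. (2023) connect vines with strongly chordal graphs. The pair-copula Bayesian networks of Bauer and Czado (2016) use one pair copula per arrow, but need integration outside a class characterized by Derumigny et al. (2025). To our knowledge, no earlier result determines how many pair copulas a $k$-DAG requires when they may be placed in arbitrary trees.

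Our goal is to determine this number. For exact representation it can be $d^{2-o(1)}$ already for $k=2$. No improvement of the structure selection heuristic can therefore preserve sparsity in general.

Approximation is cheaper. Suppose that the noise variances are one and the coefficients are at most $\theta\le1/(20k)$ in absolute value. In a polynomial range of $s$, we show that the optimal worst-case error with $sd$ pair copulas is
$$
\mathrm{KL}(Q\|P)=d\,s^{-\gamma}(\log s)^{O(1)},\qquad \gamma=\frac{2\log(1/\theta)}{\log k}-1 .
$$
Thus linearly many pair copulas give any fixed error per variable, whereas a vanishing total error requires about $d^{1+1/\gamma}$ of them. Non-Gaussian and non-simplified pair copulas do not improve these rates. For multivariate normal vines, the same threshold holds in total variation and in $\mathrm{KL}(P\|Q)$.

The lower bound has two main ingredients. The first is a dimension-free inequality for weakly dependent Gaussian distributions. On any vine, the cost of imposing independence on a set of edges is comparable to the sum of their squared partial correlations. The second is combinatorial. Every vine contains a large complete bipartite family of edges whose conditioning sets lie in one small set, and an expanding DAG has many paths which avoid that set.

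Sections 2 and 3 fix notation for vines and DAGs. Section 4 proves the inequality, and Section 5 contains the main results. Section 6 lists what remains open. Two auxiliary lemmas are proved in the appendix.

## 2 Sparse R-vines

An R-vine on $V=\{1,\dots,d\}$ is a sequence of trees $\mathcal V=(T_1,\dots,T_{d-1})$. The nodes of $T_1$ are the elements of $V$, and the nodes of $T_{t+1}$ are the edges of $T_t$. Two nodes of $T_{t+1}$ may be joined only if they share a node of $T_t$. Each edge is written $j,\ell|D$, with conditioned set $\{j,\ell\}$, conditioning set $D$ and complete union $D\cup\{j,\ell\}$. We call singletons and complete unions *clusters*.

We use the following standard properties, see Bedford and Cooke (2002), Kurowicka and Cooke (2006, Chapter 4) and Dißmann et al. (2013).

- **(V1)** Each pair $\{j,\ell\}$ is the conditioned set of exactly one edge, whose conditioning set we denote by $D_{j\ell}$. A cluster containing $j$ and $\ell$ contains $D_{j\ell}$.
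- **(V2)** For $j\ne\ell$, the set $D_{j\ell}$ has an ordering $w_1,w_2,\dots$ such that each $j,w_i|w_1,\dots,w_{i-1}$ is an edge.
- **(V3)** $V$ has an ordering $v_1,\dots,v_d$ such that, for $i\ge2$, the set $\{v_1,\dots,v_i\}$ is the complete union of an edge with $v_i$ in its conditioned set.
- **(V4)** The nodes of $T_t$ correspond to clusters of size $t$. These cover $V$, and adjacent ones share $t-1$ elements.

**Definition 2.1 (Sparse vine distribution).** The class $\mathcal Q_d(m)$ consists of all distributions with a density on $\mathbb R^d$ for which there is an R-vine such that $X_j\perp\!\!\!\perp X_\ell\mid X_D$ holds for all but at most $m$ edges $j,\ell|D$.

Every pair copula construction on an R-vine which has a density and at most $m$ non-independence pair copulas belongs to $\mathcal Q_d(m)$. The margins and the other pair copulas are arbitrary, and the simplifying assumption is not required. In particular, $\mathcal Q_d(td)$ contains all $t$-truncated vine distributions.

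We write $\mathrm{KL}(Q\|P)=\int\log(dQ/dP)\,dQ$. The approximating distribution comes first, as in variational inference.

## 3 Gaussian DAGs

### 3.1 Structural equations

After centering and rescaling the variables, which does not change the copula, a nondegenerate Gaussian DAG distribution is the law of
$$
X=BX+\xi,\qquad \xi\sim\mathcal N(0,I),
$$
where $B_{vw}=0$ unless $w\to v$. Let $\mathcal P_d(k,\theta)$ be the class of these distributions for which the graph is a $k$-DAG and all $|B_{vw}|\le\theta$. The number of children is unrestricted.

In a DAG, d-separation implies conditional independence. For Lebesgue almost all coefficients the converse also holds, see Spirtes et al. (2000, Theorem 3.2).

### 3.2 Conditional covariances

Suppose that all absolute row and column sums of $B$ are at most $1/20$. The precision matrix is $I-M$, where $M=B+B^\top-B^\top B$. With entrywise absolute values, put
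$$
N=|B|+|B|^\top+|B|^\top|B|,\qquad \Gamma=\sum_{a\ge0}N^a,\qquad \nu=0.1025 .
$$
The symmetric matrix $N$ has row sums at most $\nu$, so those of $\Gamma$ are at most $1/(1-\nu)<1.115$. The conditional covariance matrix of $X_{V\setminus D}$ given $X_D$ is
$$
G^D=\sum_{a\ge0}\big(M_{V\setminus D,V\setminus D}\big)^a. \tag{3.1}
$$
For a vine edge $e=j,\ell|D$, let $\rho_e=\rho_{j\ell}$ be the partial correlation $G^D_{j\ell}/(G^D_{jj}G^D_{\ell\ell})^{1/2}$.

**Lemma 3.1.** *If all absolute row and column sums of $B$ are at most $1/20$, then $\sum_{\ell\ne j}|\rho_{j\ell}|\le1/8$ for every R-vine and every $j$.*

*Proof.* By (3.1), $|G^D_{j\ell}|\le\Gamma_{j\ell}$ for every $D$. Conditioning on all other variables gives $G^D_{jj}\ge1/(I-M)_{jj}\ge1/1.0025$. Since $\Gamma_{jj}\ge1$, the sum is at most $1.0025\cdot0.115<1/8$. ∎

## 4 Thresholding R-vines

Let $P$ be a nondegenerate Gaussian distribution with partial correlations $\rho_e$ on an R-vine $\mathcal V$. We impose one assumption.

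**A1.** For every $j\in V$, we have $\sum_{\ell\ne j}|\rho_{j\ell}|\le1/8$.

For a set $Z$ of edges, let $P^Z$ be the Gaussian distribution obtained by replacing $\rho_e$ by zero for $e\in Z$, keeping the margins and the other partial correlations. It exists because partial correlations on a vine can be chosen freely in $(-1,1)$ (Bedford and Cooke, 2002).

**Theorem 4.1 (Cost of independence copulas).** *Assume A1.*

*(i) If $Q$ has a density and satisfies $X_j\perp\!\!\!\perp X_\ell\mid X_D$ for every edge $j,\ell|D$ in $Z$, then*
$$\mathrm{KL}(Q\|P)\ge\tfrac17\sum_{e\in Z}\rho_e^2 .$$

*(ii) We have $\mathrm{KL}(P^Z\|P)\le3\sum_{e\in Z}\rho_e^2$.*

Hence no adjustment of the remaining pair copulas improves on plain thresholding by more than a constant factor. Spanhel and Kurz (2015) decompose the divergence along the trees of a vine and point out that the terms interact. We control this interaction with a bivariate lemma, proved in Appendix A.1.

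**Lemma 4.2.** *Let $p$ be standard bivariate normal with correlation $\rho$, where $|\rho|\le1/8$. Let $q$ have margins $q_1,q_2$ and $\mathrm{KL}(q\|p)<\infty$. Put*
$$\kappa=\mathrm{KL}(q_1\|p_1)+\mathrm{KL}(q_2\|p_2),\qquad \Delta=\mathrm{KL}(q\|p)-\kappa .$$

*(a) We always have $\Delta\ge-|\rho|\kappa$.*

*(b) If $q=q_1\otimes q_2$, then $\Delta\ge0.3\rho^2-2|\rho|\kappa$.*

*(c) If $q$ is normal with correlation $\rho$, then $\Delta\le\frac87|\rho|\kappa$. If $q$ is normal with correlation zero, then $\Delta\le2\rho^2+\frac87|\rho|\kappa$.*

*Proof of Theorem 4.1.* We may assume $\mathrm{KL}(Q\|P)<\infty$. For $A\subseteq V$, let $F(A)=\mathrm{KL}(Q_A\|P_A)$ be the divergence of the margins on $A$. Put $F(j|D)=F(D\cup\{j\})-F(D)\ge0$. For $e=j,\ell|D$, define
$$
\kappa_e=F(j|D)+F(\ell|D),\qquad \Delta_e=\Delta_{j\ell}=F(j|D\cup\{\ell\})-F(j|D).
$$
Both are symmetric in $j$ and $\ell$.

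Apply Lemma 4.2 to the conditional laws of $(X_j,X_\ell)$ given $X_D$, standardized by their conditional means and variances under $P$. Integrating with respect to $Q_D$ shows that $\Delta_e$, $\kappa_e$ and $\rho_e$ satisfy the corresponding inequalities of the lemma.

Telescoping with (V2), and then with (V3), gives
$$
F(j|D_{j\ell})=F(\{j\})+\sum_{w\in D_{j\ell}}\Delta_{jw},\qquad
\mathrm{KL}(Q\|P)=\sum_jF(\{j\})+\sum_e\Delta_e. \tag{4.1}
$$
Take any numbers $\Delta'_e\ge\max(\Delta_e,0)$ and put $S=\sum_jF(\{j\})+\sum_e\Delta'_e$. Let $\phi_j=\max_{\ell\ne j}F(j|D_{j\ell})$. Each edge has two conditioned variables, so the first identity in (4.1) yields $\sum_j\phi_j\le2S$. By A1,
$$
\sum_e|\rho_e|\kappa_e\le\sum_j\phi_j\sum_{\ell\ne j}|\rho_{j\ell}|\le S/4. \tag{4.2}
$$

For (i), choose $\Delta'_e=\Delta_e+2|\rho_e|\kappa_e$. This is nonnegative by (a), and at least $0.3\rho_e^2$ on $Z$ by (b). From (4.1) and (4.2) we get $S\le\mathrm{KL}(Q\|P)+S/2$. Therefore $\mathrm{KL}(Q\|P)\ge S/2\ge0.15\sum_Z\rho_e^2$.

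For (ii), take $Q=P^Z$, so that all $F(\{j\})$ vanish. By (c), we may choose $\Delta'_e=2\rho_e^2\mathbf 1_{\{e\in Z\}}+\frac87|\rho_e|\kappa_e$. Then $S\le2\sum_Z\rho_e^2+\frac27S$, and hence $\mathrm{KL}(Q\|P)\le S\le2.8\sum_Z\rho_e^2$. ∎

**Corollary 4.3 (Arbitrary vine structures).** *Let $B$ be as in Lemma 3.1. On any R-vine, keeping the $m\ge1$ partial correlations of largest absolute value gives $\mathrm{KL}(P^Z\|P)\le d^2/(80m)$.*

*Proof.* We have $\sum_e|\rho_e|\le d/16$. Each discarded value is therefore at most $d/(16m)$, and $\sum_Z\rho_e^2\le d^2/(256m)$. Apply Theorem 4.1(ii). ∎

## 5 Representing $k$-DAGs with few pair copulas

We first state the main results. Their proofs follow in the subsections.

**Theorem 5.1 (Exact representation).** *There is $c>0$ such that, for all large $d$, some DAG on $d$ nodes with at most two parents and two children per node has the following property. In every R-vine, at least $cd^2/(\log d)^{12}$ edges $j,\ell|D$ are such that $D$ does not d-separate $j$ and $\ell$. For almost all coefficients, every exact vine representation therefore has at least this many non-independence pair copulas.*

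**Theorem 5.2 (Optimal approximation).** *Let $k\ge2$ and $0<\theta\le1/(20k)$. Define $\gamma>1$ by $k\theta^2=k^{-\gamma}$, and fix $0<\omega<2/(1+\gamma)$. There are $C$ and $d_0$, depending only on $k,\theta,\omega$, such that for $d\ge d_0$ and $8\le s\le d^\omega$,*
$$
\frac{d\,s^{-\gamma}}{(\log s)^C}\ \le\ \sup_{P\in\mathcal P_d(k,\theta)}\ \inf_{Q\in\mathcal Q_d(sd)}\mathrm{KL}(Q\|P)\ \le\ C\,d\,s^{-\gamma}.
$$
*The upper bound is attained by a multivariate normal C-vine. It holds for all $d$ and all $s\ge8$ whenever $k\theta<1$.*

**Corollary 5.3 (Threshold for vanishing error).** *Let $k\ge2$, $0<\theta\le1/(20k)$ and $\delta>0$, and let $d\to\infty$.*

*(i) If $m\ge d^{1+1/\gamma+\delta}$, every $P\in\mathcal P_d(k,\theta)$ has a multivariate normal approximation in $\mathcal Q_d(m)$ whose error tends to zero, uniformly in $P$, in total variation and in both Kullback–Leibler divergences.*

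*(ii) If $m\le d^{1+1/\gamma-\delta}$, there are $P_d\in\mathcal P_d(k,\theta)$ with $\inf_{Q\in\mathcal Q_d(m)}\mathrm{KL}(Q\|P_d)\to\infty$. Uniformly over multivariate normal $Q\in\mathcal Q_d(m)$, the total variation distance tends to one and $\mathrm{KL}(P_d\|Q)\to\infty$.*

For $\theta=1/(20k)$ we have $\gamma=1+2\log20/\log k$, so the threshold exponent tends to two as $k$ grows. The distributions used for the lower bound are well conditioned: all their covariance eigenvalues lie in $[0.9,1.11]$.

### 5.1 Constructing a sparse C-vine

*Proof of the upper bound in Theorem 5.2.* Put $\eta=k\theta<1$, so that $\eta^2=k^{1-\gamma}$. Number the nodes in topological order. Then $X=L\xi$, where $L=\sum_{a\ge0}B^a$ is unit lower triangular. Each row of $B^a$ has at most $k^a$ nonzero entries and absolute sum at most $\eta^a$.

We first approximate one row of $L-I$ by at most $u\ge4$ of its entries, using Stechkin's argument. Let $r\ge0$ be maximal with $4k^r\le u$. Keep the entries in the supports of that row of $B,\dots,B^r$. There are at most $u/2$ of them, and the other entries have absolute sum at most $\beta=\eta^{r+1}/(1-\eta)$. Of those, keep the $\lfloor u/2\rfloor$ largest in absolute value. Every discarded entry is at most $2\beta/u$. As $k^{r+1}>u/4$, the squared error is at most
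$$2\beta^2/u\le Cu^{-\gamma}.$$

Let $c_v$ be the number of children of $v$, and use $u_v=\frac s2(1+c_v/k)$ in row $v$. Since $\sum_vc_v\le kd$, the resulting unit lower triangular matrix $\tilde L$ has at most $sd$ nonzero off-diagonal entries.

Let $Q$ be the law of $\tilde L\xi$. For $w<v$, the conditional covariance of $X_w$ and $X_v$ given $X_1,\dots,X_{w-1}$ is $\tilde L_{vw}$ under $Q$. The C-vine with roots $1,2,\dots$ thus shows that $Q\in\mathcal Q_d(sd)$.

Put $R=\tilde L-L$, with rows $R_v$. The matrix $(I-B)R$ is strictly lower triangular, and $\|BR\|_F^2\le k\theta^2\sum_vc_v\|R_v\|^2$ by Cauchy–Schwarz. Since $\gamma>1$,
$$
\mathrm{KL}(Q\|P)=\tfrac12\|(I-B)R\|_F^2\le\sum_v(1+c_v/k)\,Cu_v^{-\gamma}\le2^\gamma C\,d\,s^{-\gamma}.\qquad∎
$$

### 5.2 A family of layered DAGs

Let $r\ge2$ and $n=\lfloor d/(r+1)\rfloor$, and let $\sigma_1,\dots,\sigma_k$ be permutations of $\{1,\dots,n\}$. The nodes of our DAG are the pairs $(t,x)$ with *layer* $t\in\{0,\dots,r\}$ and *position* $x\in\{1,\dots,n\}$, together with at most $r$ isolated nodes. For $t\ge1$, an arrow with label $i$ and coefficient $\theta$ leads from $(t-1,\sigma_i(x))$ to $(t,x)$. This is a sparse vector autoregression observed at $r+1$ time points.

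A *walk* takes steps *up*, to a parent, or *down*, to a child. Its *word* records $g_i$ for an up step with label $i$ and $g_i^{-1}$ for a down step. A walk is determined by its start and its word. Cancelling adjacent inverse letters corresponds to deleting a step together with its immediate reversal.

A *trek* is a nonempty walk with a reduced word which consists of up steps followed by down steps. Either number may be zero. Its *type* consists of its starting layer and these two numbers. A type of length $q$ contains at least $nk^q/2$ treks.

To interpret (3.1), define three kinds of *moves*:

- an up step, with weight $\theta$;
- a down step, with weight $\theta$;
- a down step followed by any up step, with weight $-\theta^2$.

A *route* is a finite, possibly empty, sequence of moves, weighted by the product of their weights. Its *stops* are its start and the end nodes of its moves. For $k\theta\le1/20$, equation (3.1) says that $G^D_{zz'}$ is the total weight of the routes from $z$ to $z'$ with no stop in $D$. Likewise, $\Gamma_{zz'}$ is the total absolute weight of all routes from $z$ to $z'$. This is a walk-sum expansion in the sense of Malioutov et al. (2006).

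For a trek $\pi$ from $z$ to $z'$, let $\operatorname{err}(\pi)$ be the total absolute weight of the routes from $z$ to $z'$ whose word does not reduce to that of $\pi$. Let $W$ be the transition matrix of the step $x\mapsto\sigma_i(x)$ with $i$ uniform.

**Lemma 5.4.** *Fix $k\ge2$. For all large $n$ there are permutations such that*

- **(P1)** *$\sigma_1(x),\dots,\sigma_k(x)$ are distinct for every $x$;*
- **(P2)** *$\|W^{10}f\|_2\le\frac12\|f\|_2$ whenever the entries of $f$ sum to zero.*

*Fix also $\theta\le1/(20k)$ and $\varepsilon\in(0,1)$. For all large $d$ and every $r\ge2$ with $\theta^r\ge d^{-1+\varepsilon}$, they can be chosen such that, in addition,*

- **(P3)** *in each type of length at most $r+1$, the proportion of treks with $\operatorname{err}(\pi)>d^{-1+\varepsilon/2}$ is at most $d^{-\varepsilon/4}$.*

The proof is in Appendix A.2. From now on we assume (P1) and (P2). By (P1), the distribution belongs to $\mathcal P_d(k,\theta)$. Each node has at most $k$ children, so Lemma 3.1 applies when $k\theta\le1/20$.

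Choose a trek uniformly from a type, and condition on the labels of its last up step and first down step, where these exist. Its positions then form a Markov chain with uniform start. The transition matrices are a run of $W$'s, at most two permutation matrices, and a run of $W^\top$'s. Let $\Pi$ be the matrix with all entries $1/n$. By (P2), any product $R$ of $q$ consecutive transition matrices satisfies
$$
\|R-\Pi\|_{\mathrm{op}}\le2^{2-q/10}. \tag{5.1}
$$

### 5.3 Finding unblocked treks in an arbitrary R-vine

Put $h=\lceil120\log_2r\rceil$.

**Proposition 5.5 (Unblocked treks).** *There is an absolute constant $r_0$ such that the following holds for $r\ge r_0$ and $n\ge r^5$. For every R-vine there is a node set $U$ with $|U|\le3n/r^3$ and the following property.*

*For each $U^+\supseteq U$ with $|U^+|\le n/(4r)$, there is a type of length between $r-2h$ and $r+1$ in which a proportion at least $r^{-10}$ of the treks satisfy:*

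*(a) some cluster $A\subseteq U$ contains both end nodes and no interior node;*

*(b) the trek visits $U^+$ at most $2h+2$ times.*

*Proof.* **Choosing $U$.** Let $b=\lfloor n/r^3\rfloor\ge n/(2r^3)$. The tree $T_{2b}$ has a tour of fewer than $2d$ steps which visits every node. Cut it into at most $3d/b$ segments of at most $b$ steps each.

By (V4), each step exchanges one element of a cluster of size $2b$. The clusters along a segment therefore have a union of size at most $3b$ and an intersection of size at least $b$. The unions cover $V$, so one of them, called $U$, contains at least $nb/(3d)$ nodes of layer $r$. Let $J$ be the set of these nodes.

The intersection belonging to this segment has at least $b-r$ non-isolated nodes. It thus contains a set $J'$ of at least $b/(3r)$ nodes of a single layer $\tau$. By construction,
$$
\text{for every }v\in J\text{ there is a cluster }A(v)\text{ with }J'\cup\{v\}\subseteq A(v)\subseteq U. \tag{5.2}
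$$
Since $d\le2rn$, we have $\mu:=|J||J'|/n^2\ge1/(72r^8)\ge r^{-9}$.

**Avoiding $U^+$.** Choose a uniform trek $v_0,\dots,v_q$ which starts in layer $r$ and has $r-\lfloor\tau/2\rfloor$ up steps and $\lceil\tau/2\rceil$ down steps. It ends in layer $\tau$, and $q\in\{r,r+1\}$. Let $\mathcal E$ be the event that $v_0\in J$ and $v_q\in J'$, and put $\lambda=2^{2-h/10}\le4r^{-12}$.

By (5.1), $\Pr(\mathcal E)\ge\mu-\lambda$. For $h<i<q-h$, replace the products of transition matrices before and after time $i$ by $\Pi$, one at a time. This gives
$$
\Pr(\mathcal E,\ v_i\in U^+)\le\mu|U^+|/n+2\lambda .
$$
Hence, with probability at least $\frac34\mu-3r\lambda\ge\frac12r^{-9}$, the event $\mathcal E$ occurs and $v_i\notin U^+$ for all $h<i<q-h$.

**Moving the end nodes.** On this event put $A=A(v_0)$. By (5.2), it contains $v_0$ and $v_q$. Let $i$ be the last index at most $h$ with $v_i\in A$, and let $i'$ be the first index at least $q-h$ with $v_{i'}\in A$. Then $v_i,\dots,v_{i'}$ is a trek satisfying (a) and (b).

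There are $(h+1)^2$ possible pairs $(i,i')$. For large $r$, one of them occurs with probability at least $r^{-10}$. For this fixed pair, the unconditional law of $v_i,\dots,v_{i'}$ is uniform on its type, which proves the claim. ∎

*Proof of Theorem 5.1.* Take $k=2$ and $r=\lceil40\log_2d\rceil$, and apply Proposition 5.5 with $U^+=U$. For large $d$, the resulting type has length at least $r/2$. By (5.1), a uniform trek of this type has any given ordered pair of end nodes with probability at most $2/n^2$. The treks satisfying (a) thus have at least $r^{-10}n^2/2$ different ordered pairs of end nodes $(z,z')$. At most $n$ of these pairs have $z=z'$.

For each other pair, (V1) gives $D_{zz'}\subseteq A\setminus\{z,z'\}$, so the trek avoids $D_{zz'}$. The trek consists of two directed paths from a common node to $z$ and $z'$. Starting them at their last common node gives a chain with no collider and no node in $D_{zz'}$. Hence $z$ and $z'$ are not d-separated. The bound follows from $n\ge d/(2r)$. ∎

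### 5.4 Bounding partial correlations from below

An unblocked trek could be cancelled by routes of negative weight. The next lemma excludes this. It loses a constant factor only for each visit to $U^+$, and not for each step, which is what makes the exponent sharp.

**Lemma 5.6.** *Let $k\theta\le1/20$. For a node set $U$, put*
$$\psi(v)=\sum_{u\in U}\Gamma_{vu},\qquad U^+=\{v:\psi(v)\ge\theta/(2r)\}.$$
*Let $\pi$ be a trek from $z$ to $z'$ of length $q\le r+1$ which visits $U^+$ at most $p$ times. If $D\subseteq U$ contains no node of $\pi$, then*
$$G^D_{zz'}\ge\tfrac1{32}\,4^{-p}\,\theta^{r+1}-\operatorname{err}(\pi).$$

*Proof.* Pass to the universal covering tree of the component of $z$ in the skeleton, with inherited directions and labels. Lift $\pi$ to a path $y_0,\dots,y_q$. Let $H^D(x,y)$ be the total weight of the routes in the tree from $x$ to $y$ with no stop above $D$, and put $H=H^\emptyset$. These kernels are symmetric, and all sums converge absolutely.

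The routes from $z$ whose word reduces to that of $\pi$ are exactly those which lift to routes from $y_0$ to $y_q$. Therefore
$$G^D_{zz'}\ge H^D(y_0,y_q)-\operatorname{err}(\pi).$$
If $\tilde B$ is the coefficient matrix of the tree, then $H=(I-\tilde B)^{-1}(I-\tilde B^\top)^{-1}$. Its expansion has nonnegative terms, so $H(y_0,y_q)\ge\theta^q$. It remains to compare $H^D$ with $H$.

**Factorization.** A trek has no collider. Each interior $y_i$ is thus the tail of one of its two arrows on the path. Any route from $y_0$ to $y_{i+1}$ uses this arrow, and a move which uses an arrow starts or ends at its tail. So the route stops at $y_i$. Splitting routes at their first stop at $y_i$ gives
$$H^D(y_0,y_{i+1})\,H^D(y_i,y_i)=H^D(y_0,y_i)\,H^D(y_i,y_{i+1}).$$
Consequently,
$$
H^D(y_0,y_q)=\frac{\prod_{i=0}^{q-1}H^D(y_i,y_{i+1})}{\prod_{i=1}^{q-1}H^D(y_i,y_i)}, \tag{5.3}
$$
and the same holds for $H$.

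**Bounds for all factors.** We have $|H^D(y_i,y_i)-1|\le\nu/(1-\nu)<1/4$.

For an arrow $x\to y$ of the path, split each route from $x$ to $y$ at the first move which uses this arrow. This move starts at $x$, has absolute weight at most $\theta$, and is determined by its end node. Summing over the parts before and after it bounds the total absolute weight by $\theta/(1-\nu)^2<5\theta/4$. The direct step contributes $\theta$, so $|H^D(x,y)-\theta|\le\theta/4$.

The same bounds hold for $H$. Replacing $H$ by $H^D$ in any one factor of (5.3) therefore multiplies the quotient by at least $1/2$.

**Bounds away from $U^+$.** The difference $H^D(y_i,y)-H(y_i,y)$ involves only routes with a stop above $D\subseteq U$. If $y_i$ lies above a node $v\notin U^+$, its absolute value is at most
$$\frac{\psi(v)}{1-\nu}\le\frac{3\theta}{4r}.$$
Every factor is at least $3\theta/4$. Replacing such a factor thus multiplies the quotient by at least $1-1/r$.

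There are at most $2r+1$ factors, and at most $2p$ of them have their first argument above $U^+$. Hence
$$H^D(y_0,y_q)\ge4^{-p}(1-1/r)^{2r+1}\theta^q\ge\tfrac1{32}4^{-p}\theta^{r+1}.\qquad∎$$

### 5.5 Completing the proofs

*Proof of the lower bound in Theorem 5.2.* All constants below depend only on $k,\theta,\omega$. Enlarge $r_0$ so that $r_0\ge48/\theta$. Since $h=O(\log r)$, there is $C_1$ with $k^{-2h}r^{-11}/16\ge r^{-C_1}$ for all $r\ge r_0$.

Let $r\ge r_0$ be minimal with $k^rr^{-C_1}\ge2s$. Then
$$
r=O(\log s),\qquad k^r=O\big(s(\log s)^{C_1}\big). \tag{5.4}
$$
We have $\theta^{-r}=k^{r(1+\gamma)/2}$ and $\omega(1+\gamma)/2<1$. So there is a fixed $\varepsilon>0$ such that $\theta^r\ge d^{-1+\varepsilon}$ and $n\ge r^5$ for all large $d$. Let $P$ be the layered distribution given by Lemma 5.4.

Take any $Q\in\mathcal Q_d(sd)$ with its R-vine. Let $U$ be as in Proposition 5.5 and $U^+$ as in Lemma 5.6. Then $U\subseteq U^+$. Since $\sum_v\psi(v)\le2|U|$,
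$$|U^+|\le\frac{12n}{\theta r^2}\le\frac n{4r}.$$

Proposition 5.5 now provides a type. By (P3), for large $d$ a proportion at least $r^{-10}/2$ of its treks satisfy (a), (b) and
$$\operatorname{err}(\pi)\le d^{-1+\varepsilon/2}\le d^{-\varepsilon/2}\theta^r.$$
Call these treks *good*. For large $d$, their error is less than $\theta^{r+1}$.

A good trek has distinct end nodes, since otherwise the empty route would contribute one to its error. No other trek of its type has the same ordered end nodes, since that trek would contribute at least $\theta^{r+1}$. The number of vine edges whose conditioned set consists of the end nodes of a good trek is therefore at least
$$
\frac12\cdot\frac{r^{-10}}2\cdot\frac{nk^{r-2h}}2\ \ge\ d\,k^rr^{-C_1}\ \ge\ 2sd .
$$

For each such edge $z,z'|D$, property (a) and (V1) show that $D\subseteq U$ and that $D$ avoids the trek. Apply Lemma 5.6 with $p=2h+2$. Its main term is at least $\theta^r$ times a fixed negative power of $r$. The error term is negligible in comparison, because $r=O(\log d)$. All conditional variances are at most two, so $\rho_{zz'}\ge\theta^rr^{-C_2}$ for some $C_2$.

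Under $Q$, conditional independence holds on at least half of these edges. Lemma 3.1 and Theorem 4.1(i) give
$$
\mathrm{KL}(Q\|P)\ge\tfrac1{14}\,d\,(k\theta^2)^r\,r^{-C_1-2C_2}=\tfrac1{14}\,d\,k^{-\gamma r}\,r^{-C_1-2C_2}.
$$
The claim follows from (5.4). ∎

*Proof of Corollary 5.3.* We may assume $\delta<1/\gamma$. Apply the upper bound with $s=d^{1/\gamma+\delta}$ and the lower bound with $s=d^{1/\gamma-\delta}$. The latter is allowed because $1/\gamma<2/(1+\gamma)$. This proves both statements about $\mathrm{KL}(Q\|P)$.

For normal $Q$, choose affine coordinates in which $P=\mathcal N(0,I)$ and $Q=\mathcal N(a,\operatorname{diag}(\lambda_i))$. With densities $f_P$ and $f_Q$,
$$
\mathrm{KL}(Q\|P)=\frac12\sum_i(a_i^2+\lambda_i-1-\log\lambda_i),
$$
$$
-\log\int\sqrt{f_Pf_Q}=\sum_i\Big(\frac{a_i^2}{4(1+\lambda_i)}+\frac12\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\Big).
$$
If either quantity is bounded, all $\lambda_i$ lie in a fixed compact subset of $(0,\infty)$. Both quantities, and also $\mathrm{KL}(P\|Q)$, are then comparable to $\sum_i(a_i^2+(\lambda_i-1)^2)$. Together with Pinsker's inequality, this gives (i). In (ii) it forces $\int\sqrt{f_Pf_Q}\to0$. The total variation distance then tends to one, and $\mathrm{KL}(P\|Q)\to\infty$. ∎

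For the full class $\mathcal Q_d(m)$, the direction of the divergence matters in this argument.

**Example 5.7 (Non-simplified vines in the other direction).** Let $P$ be a layered distribution with $k\theta\le1/20$. Put $a=4\sqrt{\log d}$ and $p=e^{-a^2/2}/4$. Let $f$ be the $\mathcal N(0,2)$ density. Let $f_v$ be the $\mathcal N(\mu_v,1)$ density, where $\mu_v=(BX)_v$ if this has absolute value at most $a$, and $\mu_v=0$ otherwise. Then $pf_v\le f/2$.

Define $Q$ layer by layer, leaving isolated nodes unchanged. The first variable of a layer is independent of all earlier layers. With probability $p$ it is uniform on $[-a,a]$, and otherwise it has density proportional to $f$ outside this interval. The other variables $v$ of the layer are conditionally independent, with density $f_v$ in the first case and $(f-pf_v)/(1-p)$ in the second.

Each single variable is then independent of the earlier layers. In the C-vine with this order, it needs a pair copula only with the first variable of its own layer, so $Q\in\mathcal Q_d(d)$.

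In the chain rule for $\mathrm{KL}(P\|Q)$, each first variable costs $O(\log d)$. Every other variable has the correct conditional law outside an event of $P$-probability $O(d^{-4})$, on which it costs $O(1+(BX)_v^2)$. Thus $\mathrm{KL}(P\|Q)=O(r\log d)$, although $Q$ puts almost all its mass where $P$ has almost none.

## 6 Conclusion

A bound on the number of parents does not ensure a sparse exact vine representation: two parents can force $d^{2-o(1)}$ pair copulas. For weak coefficients, approximation in $\mathrm{KL}(Q\|P)$ follows a power law with an explicit exponent. A C-vine in topological order attains this exponent in the worst case, and neither another structure nor more flexible pair copulas can improve it.

Three questions remain open. We have not matched the upper bound for $1/20<k\theta<1$, and we have not removed the logarithmic factors. We also do not know whether the threshold of Corollary 5.3 holds in total variation or in $\mathrm{KL}(P\|Q)$ for simplified non-Gaussian vines.

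## Appendix A: Proofs

### A.1 Proof of Lemma 4.2

Part (a) is the entropy form of Gaussian hypercontractivity, see Carlen and Cordero-Erausquin (2009) for this duality. The inequality of Nelson (1973) states that for nonnegative $f_1,f_2$,
$$E_p[f_1(Y_1)f_2(Y_2)]\le\|f_1\|_{1+|\rho|}\|f_2\|_{1+|\rho|},$$
with norms under the standard normal law. Take $f_i=(dq_i/dp_i)^{1/(1+|\rho|)}$, so that the right side is one. Jensen's inequality gives
$$\mathrm{KL}(q\|p)\ge E_q\log(f_1f_2)=\frac\kappa{1+|\rho|}\ge(1-|\rho|)\kappa .$$

Let $q_i$ have mean $a_i$ and standard deviation $b_i$. The normal law maximizes entropy for a given variance, so
$$
2\kappa\ge\sum_i(a_i^2+b_i^2-1-2\log b_i)\ge\sum_i\big(a_i^2+(b_i-1)^2\big). \tag{A.1}
$$
Write $\mathcal I=\mathrm{KL}(q\|q_1\otimes q_2)$. The formula for the bivariate normal density gives
$$
\Delta=\mathcal I+\frac12\log(1-\rho^2)+\frac{\rho^2\sum_i(a_i^2+b_i^2)-2\rho E_q[Y_1Y_2]}{2(1-\rho^2)}. \tag{A.2}
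$$

In (b), we have $\mathcal I=0$ and $|E_q[Y_1Y_2]|=|a_1a_2|\le\kappa$. Use $b_i^2\ge0.8-4(b_i-1)^2$ and $(1-x)\log(1-x)\ge-x$. By (A.1),
$$
(1-\rho^2)\Delta\ge-\tfrac12\rho^2+\rho^2(0.8-4\kappa)-|\rho|\kappa\ge0.3\rho^2-1.5|\rho|\kappa ,
$$
which implies (b).

If $q$ is normal with correlation $\rho$, the first two terms of (A.2) cancel. By (A.1), the numerator satisfies
$$\rho^2(b_1-b_2)^2+\rho^2(a_1^2+a_2^2)-2\rho a_1a_2\le2(\rho^2+|\rho|)\kappa .$$
Hence $\Delta\le|\rho|\kappa/(1-|\rho|)\le\frac87|\rho|\kappa$.

If $q$ is normal with correlation zero, use $b_i^2\le2+2(b_i-1)^2$. The numerator is at most $4\rho^2+2(\rho^2+|\rho|)\kappa$. Therefore
$$\Delta\le-\frac{\rho^2}2+\frac{2\rho^2}{1-\rho^2}+\frac87|\rho|\kappa\le2\rho^2+\frac87|\rho|\kappa .\qquad∎$$

### A.2 Proof of Lemma 5.4

Choose the permutations independently and uniformly. By the enumeration of Latin rectangles of Erdős and Kaplansky (1946), the probability of (P1) tends to $e^{-k(k-1)/2}>0$. It suffices to show that (P2) and (P3) have probability tending to one.

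Bordenave and Collins (2019, Theorem 3) prove the following. The norm of a fixed polynomial in independent uniform permutation matrices, restricted to vectors with zero sum, converges in probability to its norm in the regular representation of the free group. By Haagerup (1979), a function supported on reduced words of length $q$ has norm at most $q+1$ times its $\ell^2$ norm in that representation. For $W^{10}$, the limit is thus at most $11k^{-5}<1/2$. This proves the claim for (P2).

For (P3) we use the exposure argument of Broder and Shamir (1987). Follow a nonempty reduced word of length $q\le n/2$ from a fixed position, revealing values of the permutations as needed. Until a position repeats, each step asks for an unrevealed value, which is uniform on at least $n-q$ positions. The word therefore fixes the starting position with probability at most $q^2/(n-q)\le2q^2/n$. The bound $2q^2/n$ is trivial for $q>n/2$.

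Fix the start and the word of a trek $\pi$ of length at most $r+1$. The routes with $a$ moves from that start have total absolute weight at most $\nu^a$. If the word of such a route does not reduce to that of $\pi$, the two have the same end only if a nonempty reduced word of length at most $2a+r+1$ fixes the starting position. Hence
$$
E\operatorname{err}(\pi)\le\sum_{a\ge0}\nu^a\,\frac{2(2a+r+1)^2}n=O(r^3/d).
$$
By Markov's inequality, the expected proportion of exceptional treks in a type is $O(r^3d^{-\varepsilon/2})$. There are at most $(r+2)^3$ types. A second application shows that (P3) fails with probability $O(r^6d^{-\varepsilon/4})$. This tends to zero uniformly, since $r=O(\log d)$. ∎
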